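\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BM}{\mathcal{B}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hb}{\widehat b_n}
\newcommand{\hl}{\widehat\lambda_n}
\newcommand{\he}{\widehat\eta_n}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\hW}{\widehat W}
\newcommand{\hU}{\widehat U}
\newcommand{\tP}{\widetilde\Pi}
\newcommand{\tT}{\widetilde T_n}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\cd}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}

\title{Does a Stein test for the Gompertz family\\ keep its level for every shape?}
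\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gompertz laws fitted to lifetimes often have a very small or a very large shape parameter. The Stein-type test of Dobler and Ebner has so far been justified only when this parameter converges to a positive finite limit. We remove this restriction for their statistic with weight $e^{-as}$ and maximum likelihood estimation, and determine its limit null distributions along arbitrary parameter sequences. Gaussian quadratic forms, a normal law and Poisson functionals occur, with transitions at $a=1$ and $a=2$. We deduce a necessary and sufficient condition for the validity of their parametric bootstrap. For every $a$ the condition fails on part of the family, where the $p$-value can converge to $1/2$. We then modify the statistic and prove that its bootstrap is valid uniformly over the entire family, for every $a>0$. The new test has the same local power as the original. Without moment conditions, it is consistent against every law that is neither Gompertz nor exponential, and no uniformly valid test is consistent against a larger class.
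\end{abstract}

\section{Introduction}\label{sec:intro}

The Gompertz law describes lifetimes with an exponentially increasing hazard rate and is a standard model in demography, actuarial science and biology. Up to scale, it depends on a shape parameter $\eta\in(0,\infty)$, and both ends of this range are met in practice. Mortality that starts low and doubles many times during a typical life, as it does for humans, means that $\eta$ is close to zero. Mortality that is almost constant means that $\eta$ is large.

A test of fit to the family should therefore have approximately its nominal level whatever the shape may be. Limit theorems for a fixed parameter do not guarantee this, since the sample size they require may be unbounded in $\eta$. For small $\eta$, about $n\eta$ out of $n$ individuals die before the hazard rate has doubled, and this number can be small even in a large study.

Classical tests of fit to the Gompertz law were compared by simulation in \cite{LM}. Dobler and Ebner \cite{DE} used a characterisation from \cite{BE} to construct a weighted $L^2$-statistic $T_n$. Their main results, Theorems 3.1 and 3.2, give a limit null distribution and the validity of a parametric bootstrap for shapes $\eta_n\to\eta\in(0,\infty)$. They obtain consistency by assuming an exponential moment and convergence of the estimators to an interior parameter. More recently, the Gompertz family has been tested with trigonometric moments \cite{DO} and with a distribution-free transformation of counting processes \cite{CKL}. General theory is available for composite kernel Stein tests \cite{BRB,HN} and for kernel tests with incomplete data \cite{EU}. These works concern a fixed parameter or a neighbourhood of it. We know of no earlier analysis of $T_n$ at the ends of the family.

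In this article we give such an analysis, find exactly where the bootstrap for $T_n$ works, and construct a version that works everywhere. To fix notation, let $GO(\eta,b)$, $\eta,b>0$, be the law with distribution function
\[
1-\exp\big(-\eta(e^{bx}-1)\big),\qquad x\ge0 .
\]
Its hazard rate is $\lambda e^{bx}$, where $\lambda=\eta b$. We assign the shape $\eta=\infty$ to the exponential laws, which arise for $b\downarrow0$ with $\lambda$ fixed. Given positive i.i.d.\ observations $X_1,\dots,X_n$, $n\ge2$, the hypothesis is
\[
H_0:\ \PP^{X_1}\in\{GO(\eta,b):\eta,b>0\}.
\]

Section~\ref{sec:stat} expresses the Stein process through a residual process and introduces the new statistic. Section~\ref{sec:null} contains the limit null distributions and the results on both bootstrap tests, and Section~\ref{sec:cons} treats alternatives. In Section~\ref{sec:data} we return to the data analyses of \cite{DE}, and Section~\ref{sec:disc} lists limitations and open problems. The proofs are collected in the appendices.

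\section{A representation of the Stein process and the new test statistic}\label{sec:stat}

Write $F_n$ for the empirical distribution function, $R_n=1-F_n$, and $X_{(1)},X_{(n)}$ for the smallest and largest observation. Let $(\hl,\hb)$ maximise the normalised log-likelihood
\begin{equation}\label{eq:lik}
\log\lambda+b\overline X_n-\lambda\int_0^\infty e^{bx}R_n(x)\dd x
\end{equation}
over $\lambda>0$ and \emph{all real} $b$. The maximiser exists and is unique unless all observations are equal, in which case we reject $H_0$. Moreover, $\hb>0$ if and only if the empirical coefficient of variation is below one; see Appendix~\ref{app:mle}. Put $\he=\hl/\hb$ if $\hb>0$ and $\he=\infty$ otherwise.

Fix a tuning parameter $a>0$. If $\hb>0$, the statistic of \cite{DE} is
\[
T_n=n\int_0^\infty V_n^2(s)e^{-as}\dd s,\qquad
V_n(s)=\frac1n\sum_{j=1}^n\Big\{(\he e^{Y_j}-1)\min\{Y_j,s\}-\mathbf 1\{Y_j\le s\}\Big\},
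\]
where $Y_j=\hb X_j$. If $\hb\le0$, we set $T_n=0$. On the original time scale we have $V_n(\hb x)=-U_n(x)$, where
\[
U_n(x)=F_n(x)-\frac1n\sum_{j=1}^n\big(\hl e^{\hb X_j}-\hb\big)\min\{X_j,x\},\qquad x\ge0,
\]
and $U_n$ makes sense for every real $\hb$. We relate it to the residual process
\[
M_n(x)=F_n(x)-\int_0^x\hl e^{\hb y}R_n(y)\dd y
\]
of survival analysis; see \cite{Hj}. A link between Stein operators and counting process martingales was used before in \cite{FRXG}.

\begin{lemma}\label{lem:rep}
We have $M_n(\infty)=0$, $\int_0^\infty M_n(y)\dd y=0$ and
\[
U_n(x)=M_n(x)-\hb\int_0^xM_n(y)\dd y,\qquad x\ge0 .
\]
In particular, $U_n(x)=-\hl x$ for $x<X_{(1)}$, and $U_n(x)=0$ for $x\ge X_{(n)}$.
\end{lemma}

We propose to reject $H_0$ for large values of
\begin{equation}\label{eq:S}
S_n=n\hl\big(1+\hb/\hl\big)^{1+a}\int_{X_{(1)}}^{X_{(n)}}U_n^2(x)\,e^{-a\hb x}\dd x .
\end{equation}
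Here $1+\hb/\hl=n^{-1}\sum_je^{\hb X_j}>0$, because $M_n(\infty)=0$. The statistic is scale invariant, and the integral is elementary since $U_n$ is affine between observations.

Let $\tT$ be \eqref{eq:S} with the lower limit $0$ in place of $X_{(1)}$. Substituting $s=\hb x$ shows that, if $\hb>0$,
\begin{equation}\label{eq:TS}
T_n=\kappa(\he)\tT=\kappa(\he)S_n+n\he^2\int_0^{\hb X_{(1)}}s^2e^{-as}\dd s,
\qquad \kappa(\eta)=\frac{\eta^a}{(1+\eta)^{1+a}} .
\end{equation}
Thus $S_n$ differs from $T_n$ in three ways. It omits the random factor $\kappa(\he)$, it omits the time before the first death, and it remains informative when $\hb\le0$.

\section{Limit null distributions and bootstrap procedure}\label{sec:null}

Let the $n$th sample have shape $\eta_n\in(0,\infty]$. We write $\PP_{\eta_n}$ for the corresponding probability, the scale being irrelevant. Every sequence of shapes has a subsequence along which
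\begin{equation}\label{eq:seq}
\eta_n\to\eta\in[0,\infty]\qquad\text{and}\qquad\mu_n:=n\eta_n\to\mu\in[0,\infty].
\end{equation}
All our limit statements and their proofs apply along subsequences, so \eqref{eq:seq} is no restriction. Studying the size of a test through such sequences follows \cite{AG}.

For $\eta\in[0,\infty]$ and $u>0$ put
\[
\rho=\frac1{1+\eta},\qquad r_\eta(u)=1-\rho+\rho u,\qquad
\ell_\eta(u)=\int_1^u\frac{\dd v}{r_\eta(v)},\qquad q_\eta=(1,\ell_\eta)^\top .
\]
In particular $\ell_0(u)=\log u$ and $\ell_\infty(u)=u-1$. Let $\hW_\eta$ be the continuous centred Gaussian process with covariance kernel
\[
1-e^{-\min\{u,v\}}-g_\eta(u)^\top J_\eta^{-1}g_\eta(v),
\]
where $g_\eta(u)=\int_0^uq_\eta(t)e^{-t}\dd t$ and $J_\eta=\int_0^\infty q_\eta(t)q_\eta(t)^\top e^{-t}\dd t$. Let $\BM$ be a standard Brownian motion, $\Pi$ a unit Poisson process with first jump time $\Gamma$, and $\tP(t)=\Pi(t)-t$. All limits are expressed through the operators
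\[
K_cf(t)=f(t)-\int_0^t\frac{f(v)}{v+c}\dd v,\qquad c\in[0,\infty],
\]
where $K_\infty$ is the identity. If $\eta=0$, we also write $N_n=\min\{n,1/\eta_n\}$.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:seq}.
\begin{enumerate}
\item[(i)] If $\eta>0$ or $a<1$, then
\[
S_n\cd Q_\eta=\int_0^\infty(K_\eta\hW_\eta)^2(u)\,r_\eta(u)^{-1-a}\dd u .
\]
\item[(ii)] If $\eta=0$ and $a=1$, then
\[
\frac{S_n-\log N_n}{2\sqrt{\log N_n}}\cd\mathcal N(0,1).
\]
\item[(iii)] If $\eta=0$, $a>1$ and $\mu=\infty$, then
\[
\eta_n^{a-1}S_n\cd\int_0^\infty(K_1\BM)^2(t)\,(t+1)^{-1-a}\dd t .
\]
\item[(iv)] If $a>1$ and $\mu<\infty$, then
\[
n^{1-a}S_n\cd\Xi_\mu=\int_\Gamma^\infty(K_\mu\tP)^2(t)\,(t+\mu)^{-1-a}\dd t .
\]
\end{enumerate}
In (i)--(iii), replacing $S_n$ by $\tT$ changes the left-hand side by $\oP(1)$. In (iv) with $\mu>0$, we have $n^{1-a}\tT\cd\widetilde\Xi_\mu$, the same integral taken from $0$. In (iv) with $\mu=0$,
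\begin{equation}\label{eq:Tzero}
\frac{nT_n-2a^{-3}(n\he)^2}{(n\he)^a}\cd\Xi_0 .
\end{equation}
All these limits have continuous distribution functions.
\end{theorem}

Gaussian and Poisson integrals are known as limits of weighted $L^p$-norms of the uniform empirical process \cite{CH}. Here they appear in the presence of estimated parameters, and the shape decides, together with the weight, which of them occurs.

\begin{remark}\label{rem:weights}
The setting of Theorem 3.1 in \cite{DE} is case (i) with $0<\eta<\infty$. In that case our proof shows that $\sqrt nV_n$ converges in distribution, in the supremum norm on $[0,\infty)$, to $s\mapsto-K_\eta\hW_\eta(\eta(e^s-1))$. Hence $e^{-as}$ may be replaced by any integrable weight, and conditions (4) and (5) of \cite{DE} are not needed for maximum likelihood estimators. Our limit process vanishes at $s=0$, whereas the kernel printed in \cite{DE} does not. The discrepancy is already visible in the formula for $\E[e^X\min\{X,s\}]$ in their appendix, whose right-hand side should tend to zero as $s\downarrow0$.
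\end{remark}

The regime is unknown in practice, but it need not be identified. We use a parametric bootstrap as in \cite{He,DE}.
\begin{enumerate}
\item[(1)] Compute $\he\in(0,\infty]$ and $S_n$.
\item[(2)] Draw $B$ independent samples of size $n$ from $GO(\he,1)$, or from the standard exponential law if $\he=\infty$.
\item[(3)] Refit the parameters in each sample and compute the statistics $S_{n,1}^*,\dots,S_{n,B}^*$.
\item[(4)] Reject at level $\alpha$ if $p_{n,B}=(1+\#\{j:S_{n,j}^*\ge S_n\})/(B+1)$ is at most $\alpha$.
\end{enumerate}
Write $\PP^*$ for the conditional probability given the data, and $p_n=\PP^*(S_{n,1}^*\ge S_n)$ for the bootstrap $p$-value with $B=\infty$.

\begin{theorem}\label{thm:uniform}
For every $a>0$,
\[
\varepsilon_n:=\sup_{0<\eta\le\infty}\ \sup_{0<\alpha<1}\big|\PP_\eta(p_n\le\alpha)-\alpha\big|\longrightarrow0 .
\]
Moreover, for all $\eta\in(0,\infty]$, $\alpha\in(0,1)$ and $B\ge1$,
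\[
\Big|\PP_\eta(p_{n,B}\le\alpha)-\frac{\lfloor\alpha(B+1)\rfloor}{B+1}\Big|\le\varepsilon_n .
\]
\end{theorem}

For the original statistic, the corresponding assertion is false for every $a$. Let $p_n^T=\PP^*(T_n^*\ge T_n)$ be its bootstrap $p$-value, and set
\[
\delta_n=\frac{\log(1+1/\eta_n)}{\sqrt n\,\omega_n(\eta_n)},\qquad
\omega_n(\eta)=\begin{cases}
(\log n)^{-1/2},&a=1,\\
\min\{1,n\eta\}^{a-2},&a>2,\\
1,&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:sharp}
Let $(\eta_n)$ be any sequence in $(0,\infty)$. The following hold under $\PP_{\eta_n}$.
\begin{enumerate}
\item[(a)] $p_n^T$ converges in distribution to the uniform law on $(0,1)$ if and only if $\eta_n=o(\sqrt n)$ and $\delta_n\to0$.
\item[(b)] If $\delta_n\to\infty$, then $p_n^T\cp1/2$.
\item[(c)] If $n\eta_n\to\infty$ and $\eta_n=o(\sqrt n)$, then $p_n^T-p_n\cp0$.
\end{enumerate}
\end{theorem}

For $a\le2$, the condition on $\delta_n$ only excludes extremely small shapes. For $a>2$, it is equivalent to
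\[
n\eta_n\,(\sqrt n/\log n)^{1/(a-2)}\to\infty .
\]
With $a=10$, for example, part (b) already applies to $\eta_n=n^{-1.1}$.

Convergence in probability carries over to contiguous alternatives. In case (b), the original test at any level below $1/2$ therefore has limiting power zero against all of them. By (c), which covers every fixed shape, the passage from $T_n$ to $S_n$ costs no local power. The convention $T_n=0$ for $\hb\le0$ matters only for the necessity of $\eta_n=o(\sqrt n)$. When that condition fails, the probability that the Gompertz likelihood has no maximiser does not tend to zero. The simulations in \cite{DE} use the value $\hb=0.001$ on this event.

\section{Consistency}\label{sec:cons}

If the underlying law has a coefficient of variation greater than one, then $\hb<0$ eventually. The assumption of \cite{DE} that the estimators converge to a Gompertz parameter then fails for maximum likelihood. This concerns several alternatives in their simulation study, including the standard lognormal law and the Weibull law with shape $1/2$. For $S_n$ we need neither this assumption nor any moments.

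\begin{theorem}\label{thm:cons}
Let $X_1,X_2,\dots$ be i.i.d.\ with a non-degenerate law on $(0,\infty)$ that is neither Gompertz nor exponential. Then, almost surely, $\liminf_nS_n/n>0$ and $p_n\to0$.
\end{theorem}

\begin{corollary}\label{cor:cons}
Let $\alpha\in(0,1)$ and $B=B_n\ge1/\alpha-1$. The new test is consistent against every law on $(0,\infty)$ that is neither Gompertz nor exponential. On the other hand, the power of any test against an exponential law is at most the supremum of its rejection probabilities under $H_0$.
\end{corollary}

\section{The real data examples revisited}\label{sec:data}

Tables 5 and 6 of \cite{DE} report bootstrap $p$-values of $T_n$ for six samples of fruitfly lifetimes and eight samples generated from a human life table. For $a=10$, all fourteen values lie between $36\%$ and $53\%$. This includes three samples for which both the Anderson--Darling test and the test with $a=0.1$ give less than $1\%$.

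Such clustering near $1/2$ is what Theorem~\ref{thm:sharp}(b) describes. For large $a$ and small $n\he$, the last term of \eqref{eq:TS} dominates, so $T_n$ is close to $2n\he^2/a^3$. The bootstrap then merely compares $\he$ with its own replicates. We have not refitted these data, and the agreement is only qualitative.

\section{Discussion and outlook}\label{sec:disc}

We have determined the null behaviour of the Dobler--Ebner statistic on the whole Gompertz family. The decomposition \eqref{eq:TS} locates the causes of its bootstrap failure. Removing them gives a uniformly valid test that is consistent against the largest possible class of alternatives.

We have treated maximum likelihood estimators and, at the ends of the family, exponential weights. These are the choices implemented in \cite{DE}. Their theorem also admits other asymptotically linear estimators, whose behaviour for extreme shapes would have to be examined separately. Our results are asymptotic, and we have run no simulations. The rate of $\varepsilon_n$ remains open, as does uniform validity for a data-driven choice of $a$.

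\appendix
\section*{Appendix}
\section{Proofs}\label{app:proofs}

Besides standard limit theorems, we use three known facts.
\begin{enumerate}
\item[(F1)] For $0\le\beta<1/2$, the uniform empirical process $\alpha_n$ satisfies $\sup_{0<t<1}|\alpha_n(t)|/(t(1-t))^\beta=\OP(1)$; see \cite{SW}.
\item[(F2)] By the Koml\'os--Major--Tusn\'ady approximation, $\Pi$ and $\BM$ can be coupled so that $\sup_{t\ge0}|\tP(t)-\BM(t)|/\log(2+t)<\infty$ almost surely; see \cite[Section 7.5]{EK}. Both processes are $o(t^{1/3})$ at zero, so $\sup_{t>0}t^{-1/3}|\tP(t)-\BM(t)|<\infty$ as well.
\item[(F3)] $K_0\BM$ is a standard Brownian motion \cite{De}. Indeed, $K_0\BM(t)=\int_0^t(1-\log(t/v))\dd\BM(v)$, and the covariance at $s\le t$ is $s\int_0^\infty(1-y)(1-y-\log(t/s))e^{-y}\dd y=s$.
\end{enumerate}
We write $\|\cdot\|_2$ for the norm of $L^2(\PP)$. Minkowski's inequality gives, for every $c\ge0$,
\begin{equation}\label{eq:mink}
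\|f(t)\|_2\le\sqrt t\ \text{ for all }t\quad\Longrightarrow\quad\|K_cf(t)\|_2\le3\sqrt t\ \text{ for all }t.
\end{equation}

\noindent\emph{Proof of Lemma~\ref{lem:rep}.}
The likelihood equations state that $\int\dd M_n=0$ and $\int x\dd M_n(x)=0$. Since $M_n$ is constant on $[X_{(n)},\infty)$, it vanishes there, and integration by parts gives $\int_0^\infty M_n=0$. From $M_n(\infty)=0$ we also get
\[
\hb M_n(x)=-\hb R_n(x)+\frac{\hl}n\sum_j\big(e^{\hb X_j}-e^{\hb x}\big)\mathbf 1\{X_j>x\}.
\]
Between observations, $M_n(x)-\hb\int_0^xM_n$ therefore has derivative $-n^{-1}\sum_j(\hl e^{\hb X_j}-\hb)\mathbf 1\{X_j>x\}=U_n'(x)$. The two functions have the same jumps and vanish at zero, so they coincide, and $U_n=0$ on $[X_{(n)},\infty)$. For $x<X_{(1)}$ we have $M_n(x)=-\hl\int_0^xe^{\hb y}\dd y$, whence $U_n'=M_n'-\hb M_n=-\hl$.\hfill$\square$

\medskip
We now transform the data to the exponential scale. Assume \eqref{eq:seq}, let $\rho_n=1/(1+\eta_n)$, and abbreviate $r=r_{\eta_n}$, $\ell=\ell_{\eta_n}$, $q=q_{\eta_n}$. Note that $e^{\rho_n\ell}=r$. By scale invariance we may take
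\[
X_j=x(E_j),\qquad x(u)=\ell(u)-\ell(0),
\]
with $E_1,E_2,\dots$ i.i.d.\ standard exponential. Indeed, $X_j\sim GO(\eta_n,\rho_n)$ if $\eta_n<\infty$, and $X_j=E_j$ otherwise. As $r(u)$ lies between $1$ and $u$, we have for all shapes
\begin{equation}\label{eq:dom}
r(u)\ge\min\{u,1\},\qquad|q(u)|\le\bar q(u):=\max\{1-\log u,\,u\},\qquad
\int_0^\infty\bar q^{\,3}e^{\bar q/2}e^{-u}\dd u<\infty .
\end{equation}
Put $A_n(u)=n^{-1}\sum_j\mathbf 1\{E_j>u\}$ and
\[
W_n(u)=\sqrt n\Big(1-A_n(u)-\int_0^uA_n(v)\dd v\Big).
\]
This is a normalised sum of i.i.d.\ martingales, with $\|\int f\dd W_n\|_2^2=\int f^2e^{-u}\dd u$. Define $\hg=(\hg_1,\hg_2)^\top$ by
\begin{equation}\label{eq:gamma}
\hl=e^{\hg_1+\hb\ell(0)},\qquad\hb=\rho_n+\hg_2 .
\end{equation}
Then $\hl e^{\hb x}\dd x=e^{\hg^\top q(u)}\dd u$ for $x=x(u)$. Finally, let $\hW_n(u)=\sqrt nM_n(x(u))$, $\hU_n(u)=\sqrt nU_n(x(u))$ and $\II f(u)=\int_0^uf(v)/r(v)\dd v$. By Lemma~\ref{lem:rep},
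\begin{equation}\label{eq:hU}
\hU_n=\hW_n-\hb\,\II\hW_n,\qquad\hW_n(\infty)=\II\hW_n(\infty)=0 .
\end{equation}

\begin{lemma}\label{lem:process}
\begin{enumerate}
\item[(a)] With locally uniform convergence in the first component, $(\hW_n,\sqrt n\hg)$ converges in distribution to $\hW_\eta$ and an independent $\mathcal N(0,J_\eta^{-1})$ vector.
\item[(b)] $\sup_{0<u\le1}u^{-3/4}|\hW_n(u)-W_n(u)|=\OP(1)$.
\item[(c)] Let $1/4\le\beta<1/2$ and $h_\beta(u)=\min\{u,1\}^\beta e^{-u/4}$. There are $C_n=\OP(1)$ with $|\hW_n|+|\hU_n|\le C_nh_\beta$ on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\hg$ maximises the concave function
\[
\mathcal L_n(\gamma)=\frac1n\sum_j\gamma^\top q(E_j)-\int_0^\infty e^{\gamma^\top q}A_n\dd u,
\]
whose gradient at zero is $n^{-1/2}\zeta_n$ with $\zeta_n=\int q\dd W_n=\OP(1)$. For $|\gamma|\le1/2$, its negative Hessian differs from $J_{\eta_n}$ by at most
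\[
\int\bar q^{\,2}|A_n-e^{-u}|\dd u+|\gamma|\int\bar q^{\,3}e^{\bar q/2}A_n\dd u=\oP(1)+|\gamma|\OP(1).
\]
Here we used \eqref{eq:dom} and $\|A_n(u)-e^{-u}\|_2\le n^{-1/2}e^{-u/2}$. By dominated convergence $J_{\eta_n}\to J_\eta$, and $J_\eta$ is positive definite because $\ell_\eta$ is not constant. Hence, uniformly for bounded $z\in\R^2$,
\[
n\{\mathcal L_n(z/\sqrt n)-\mathcal L_n(0)\}=z^\top\zeta_n-\tfrac12z^\top J_\eta z+\oP(1),
\]
and concavity yields $\sqrt n\hg=J_\eta^{-1}\zeta_n+\oP(1)$.

We have $\hW_n=W_n-D_n$, where $D_n(u)=\int_0^u\sqrt n(e^{\hg^\top q}-1)A_n\dd v$. On the event $|\hg|\le1/8$, whose probability tends to one, the integrand is bounded by $\sqrt n|\hg|\,\bar qe^{\bar q/8}A_n$. On $(0,1]$ this is $\OP(1)v^{-1/4}$, which proves (b). For $u\ge1$ it gives
\begin{equation}\label{eq:Dtail}
|D_n(\infty)-D_n(u)|\le\sqrt n|\hg|\,e^{-u/4}\int_0^\infty ve^{3v/8}A_n(v)\dd v=\OP(1)e^{-u/4}.
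\end{equation}
On the same event, Taylor's formula bounds $\sup_u|D_n(u)-\sqrt n\hg^\top g_\eta(u)|$ by
\[
\sqrt n|\hg|^2\int\bar q^{\,2}e^{\bar q/8}A_n\dd v+\sqrt n|\hg|\int|qA_n-q_\eta e^{-v}|\dd v=\oP(1).
\]

Next, $W_n(u)=e_n(u)+\int_0^ue_n$, where $e_n(u)=\sqrt n(e^{-u}-A_n(u))$ is a uniform empirical process evaluated at $1-e^{-u}$. Also $\|\zeta_n-\int q_\eta\dd W_n\|_2\to0$. Donsker's theorem and the multivariate central limit theorem give $(W_n,\zeta_n)\cd(W,\zeta)$, where $W(u)=\BM(1-e^{-u})$ and $\zeta=\int q_\eta\dd W$. The process $W-g_\eta^\top J_\eta^{-1}\zeta$ has the covariance of $\hW_\eta$ and is uncorrelated with $\zeta$. This proves (a).

By (F1), $|W_n(u)|\le\OP(1)u^\beta$ on $[0,1]$ and $|W_n(\infty)-W_n(u)|\le\OP(1)e^{-u/4}$ on $[1,\infty)$. Together with (b), \eqref{eq:Dtail} and $\hW_n(\infty)=0$, this proves (c) for $\hW_n$. The bound for $\hU_n$ follows from \eqref{eq:dom} and \eqref{eq:hU}, using $\II\hW_n(u)=-\int_u^\infty\hW_n/r$ when $u\ge1$.
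\end{proof}

Write $Z_n=\sqrt n\hg_2$, let $Z$ be its non-degenerate centred normal limit, and put $L_n=\log(1+1/\eta_n)$.

\begin{lemma}\label{lem:shape}
We have $\he\cp\eta$ and $n\he\cp\mu$ in $[0,\infty]$. If $\eta>0$ and $\eta_n=o(\sqrt n)$, then $\he/\eta_n\cp1$. If $\eta=0$, then $\min\{n,1/\he\}/N_n\cp1$ and
\begin{equation}\label{eq:eta}
\log(\he/\eta_n)=-\frac{L_n}{\sqrt n}\big(Z_n+\oP(1)\big).
\end{equation}
\end{lemma}

\begin{proof}
If $\eta>0$, then $\ell(0)$ is bounded. By \eqref{eq:gamma}, $\hl=1-\rho_n+\OP(n^{-1/2})$ and $\hb=\rho_n+\OP(n^{-1/2})$, which gives the assertions in this case. If $\eta=0$, then $\hb\cp1$ and
\[
\log(\he/\eta_n)=\hg_1+\hg_2\ell(0)-\log(1+\hg_2/\rho_n),\qquad\ell(0)=-(1+\eta_n)L_n .
\]
Since $L_n\to\infty$, this proves \eqref{eq:eta}. If moreover $\mu>0$, then $L_n=O(\log n)$ and $\he/\eta_n\cp1$. If $\mu=0$, then
\[
\log(n\he)=\log\mu_n+\OP\big((|\log\mu_n|+\log n)/\sqrt n\big)\cp-\infty .
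\]
The remaining assertions follow in both cases.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:limit} and Remark~\ref{rem:weights}.}
Substitute $x=x(u)$ in \eqref{eq:S} and use \eqref{eq:gamma}. The powers of $e^{\hb\ell(0)}$ cancel, leaving
\[
S_n=e^{\hg_1}\Big(\frac1n\sum_je^{\hb\ell(E_j)}\Big)^{1+a}\int_{E_{(1)}}^{E_{(n)}}\hU_n^2\,e^{-a\hb\ell}\,r^{-1}\dd u .
\]
On $[E_{(1)},E_{(n)}]$ we have $\sup|\ell|=\OP(\log n)$ by \eqref{eq:dom}, so $e^{\hb\ell}=r\,(1+\OP(n^{-1/2}\log n))$ uniformly there. Furthermore, $n^{-1}\sum_jr(E_j)=1+\OP(n^{-1/2})$, and $\hU_n$ vanishes beyond $E_{(n)}$. Thus
\begin{equation}\label{eq:Sapprox}
S_n=\big(1+\OP(n^{-1/2}\log n)\big)\int_{E_{(1)}}^\infty\hU_n^2\,r^{-1-a}\dd u .
\end{equation}

\emph{Step 1: case (i).}
Choose $\beta\in[1/4,1/2)$, with $\beta>a/2$ if $a<1$. Then $h_\beta^2r^{-1-a}$ has an integrable majorant that does not depend on $n$. For $a<1$ this follows from \eqref{eq:dom}, and for $\eta>0$ from $r\ge1-\rho_n$.

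Every subsequence has a further one along which $(\hW_n,\sqrt n\hg,C_n,E_{(1)})$ converges in distribution. By Skorokhod's theorem we may assume almost sure convergence. Since $\hb/r(v)\to1/(v+\eta)$, dominated convergence in \eqref{eq:hU} shows $\hU_n\to K_\eta\hW_\eta$ locally uniformly. By Lemma~\ref{lem:process}(c) the convergence is uniform. Dominated convergence in \eqref{eq:Sapprox} now gives
\begin{equation}\label{eq:joint}
(S_n,Z_n)\cd(Q_\eta,Z),\qquad Q_\eta\text{ and }Z\text{ independent}.
\end{equation}
If $0<\eta<\infty$, then $\sqrt nV_n(s)=-\hU_n(\eta_n(e^{s\rho_n/\hb}-1))$ and $\rho_n/\hb\to1$. The limit of $\hU_n$ is continuous and vanishes at infinity, so Remark~\ref{rem:weights} follows.

\emph{Step 2: reduction to a Poisson process for $\eta=0$ and $a\ge1$.}
Realise $E_1,\dots,E_n$ as the first jump times of independent unit Poisson processes $\Pi_1,\dots,\Pi_n$, with compensated versions $\tP_j$. Then $\Pi(t)=\sum_j\Pi_j(t/n)$ is a unit Poisson process with $\Gamma=nE_{(1)}$. Put $P_n(u)=n^{-1/2}\tP(nu)$. Since $W_n(u)=n^{-1/2}\sum_j\tP_j(\min\{u,E_j\})$,
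\[
\|P_n(u)\|_2^2=u,\qquad\|P_n(u)-W_n(u)\|_2^2=\E(u-E_1)_+\le u^2 .
\]
As $K_{\eta_n}=1-\rho_n\II$, equation \eqref{eq:hU} yields
\[
\hU_n-K_{\eta_n}P_n=(1-\hb\II)(\hW_n-P_n)-\hg_2\,\II P_n .
\]
By Lemma~\ref{lem:process}(b) and \eqref{eq:dom}, the modulus of this difference is at most $\OP(1)\Delta_n(u)$, uniformly on $(0,1]$, where
\[
\Delta_n(u)=u^{3/4}+|W_n-P_n|(u)+\II|W_n-P_n|(u)+n^{-1/2}\,\II|P_n|(u).
\]
Minkowski's inequality gives $\|\Delta_n(u)\|_2\le3u^{3/4}+2\sqrt{u/n}$. Fix $\varepsilon\in(0,1)$. By \eqref{eq:mink}, for $\varepsilon/n\le u\le1$,
\[
\E\big[\Delta_n^2(u)+\Delta_n(u)|K_{\eta_n}P_n(u)|\big]\le C_\varepsilon u^{5/4}.
\]
Moreover,
\[
\int_{\varepsilon/n}^1u^{5/4}(u+\eta_n)^{-1-a}\dd u\le\int_{\varepsilon/N_n}^2t^{1/4-a}\dd t,
\]
which is $O(1)$ for $a=1$ and $o(N_n^{a-1})$ for $a>1$.

Now $\PP(E_{(1)}<\varepsilon/n)\le\varepsilon$ and $r(u)=(u+\eta_n)/(1+\eta_n)$. The range $u\ge1$ contributes $\OP(1)$ to \eqref{eq:Sapprox} by Lemma~\ref{lem:process}(c). After the substitution $t=nu$ we arrive at
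\begin{equation}\label{eq:pois}
S_n=\big(1+\OP(\eta_n+n^{-1/2}\log n)\big)\big(n^{a-1}I_n+\mathcal R_n\big),\qquad
I_n=\int_\Gamma^n\frac{(K_{\mu_n}\tP)^2(t)}{(t+\mu_n)^{1+a}}\dd t .
\end{equation}
Here $\mathcal R_n=\OP(1)$ if $a=1$, and $\mathcal R_n=\oP(N_n^{a-1})$ if $a>1$. Since $(\eta_n+n^{-1/2}\log n)\log N_n\to0$, it suffices to prove (ii)--(iv) for $n^{a-1}I_n$. In doing so we may use the same $\Pi$ for all $n$.

\emph{Step 3: case (ii).}
Let $m_n=\max\{1,\mu_n\}=n/N_n$. We make three changes in $I_n$, each at a cost of $\OP(1)$.

First replace the lower limit by $m_n$. On $\{\varepsilon\le\Gamma\le1/\varepsilon\}$, the cost is at most the integral over $[\varepsilon,m_n/\varepsilon]$, whose mean is at most $9\log(2/\varepsilon^2)$ by \eqref{eq:mink}. Next replace $(t+\mu_n)^{-2}$ by $t^{-2}$. These weights differ by at most $2\mu_nt^{-3}$, so the mean cost is at most $18$. Finally replace $K_{\mu_n}\tP$ by $K_0\BM$, using the coupling (F2). We have $|K_{\mu_n}(\tP-\BM)(t)|\le Ct^{1/3}$ for a finite random $C$ not depending on $n$, and
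\[
\|(K_{\mu_n}-K_0)\BM(t)\|_2\le\int_0^\infty\frac{\mu_n\dd v}{\sqrt v\,(v+\mu_n)}=\pi\sqrt{\mu_n}.
\]
By \eqref{eq:mink}, the cost is of stochastic order $\int_{m_n}^\infty(t^{1/3}+\sqrt{\mu_n})t^{-3/2}\dd t\le8$.

By (F3) and Brownian scaling, the resulting integral has the law of $\int_1^N\BM^2t^{-2}\dd t$ with $N=N_n\to\infty$. It\^o's formula gives
\[
\int_1^N\frac{\BM^2(t)}{t^2}\dd t=\log N+\BM^2(1)-\frac{\BM^2(N)}N+2\int_1^N\frac{\BM(t)}t\dd\BM(t).
\]
The stochastic integral has variance $\log N$. Its quadratic variation is the left-hand side, which is therefore $(1+\oP(1))\log N$. The martingale central limit theorem proves (ii).

\emph{Step 4: cases (iii) and (iv).}
If $\mu=\infty$, put $\BM_n(y)=\mu_n^{-1/2}\tP(\mu_ny)$. Then
\[
\mu_n^{a-1}I_n=\int_{\Gamma/\mu_n}^{1/\eta_n}(K_1\BM_n)^2(y)\,(y+1)^{-1-a}\dd y .
\]
On compact intervals $\BM_n\cd\BM$, and $K_1$ is continuous for uniform convergence. By \eqref{eq:mink}, the range $y\ge c$ contributes at most $9c^{1-a}/(a-1)$ in mean, both here and in the limit. This proves (iii).

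If $\mu<\infty$, choose $1/2<\beta'<\min\{1,a/2\}$. Almost surely $|\tP(t)|\le Ct^{\beta'}$ for all $t$, with a finite random $C$. Hence $|K_{\mu_n}\tP(t)|\le3Ct^{\beta'}$, and dominated convergence gives $I_n\to\Xi_\mu$ almost surely. This proves (iv).

\emph{Step 5: the original statistic.}
If $\eta>0$, then $X_{(1)}=\OP(1/n)$, and Lemma~\ref{lem:rep} gives $\tT-S_n=\OP(n^{-2})$. Let $\eta=0$. Substituting $s=\log(1+t/(n\he))$ in \eqref{eq:TS}, we obtain
\[
\tT-S_n=(1+\he)^{1+a}n^{a-1}d(n\he,\widehat\Gamma_n),\qquad
d(m,z)=\int_0^z\frac{m^2\log^2(1+t/m)}{(t+m)^{1+a}}\dd t,
\]
where
\[
\widehat\Gamma_n=n\he\big(e^{\hb X_{(1)}}-1\big)=n\int_0^{E_{(1)}}e^{\hg^\top q}\dd u=\Gamma\,(1+\oP(1)).
\]
The last equality holds because the integrand lies between $(u/e)^{|\hg|}$ and $(u/e)^{-|\hg|}$ for $u\le1$, and $|\hg|\log E_{(1)}\cp0$.

Since $m\log(1+t/m)\le t$, we have $d(m,z)\le z^{2-a}$ for $a\le1$, and $d(m,z)\le z^3m^{-1-a}$ for all $a$. By Lemma~\ref{lem:shape}, $\tT-S_n$ is thus negligible in (i)--(iii). In (iv) with $\mu>0$, we have $d(n\he,\widehat\Gamma_n)=d(\mu,\Gamma)+\oP(1)$. Here $d(\mu,\Gamma)=\widetilde\Xi_\mu-\Xi_\mu$, because $K_\mu\tP(t)=-\mu\log(1+t/\mu)$ for $t<\Gamma$. In (iv) with $\mu=0$, we use $d(m,\infty)=2a^{-3}m^{2-a}$ and
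\[
0\le d(m,\infty)-d(m,z)\le m\int_z^\infty t^{-a}\dd t,
\]
which follows from $\log(1+y)\le\sqrt y$. The left-hand side of \eqref{eq:Tzero} is therefore $n^{1-a}S_n+\oP(1)$.

\emph{Step 6: continuity of the limit laws.}
The Gaussian processes in (i) and (iii) have non-zero quadratic variation. The limits are thus non-trivial weighted sums of independent $\chi_1^2$ variables and have no atoms.

For (iv), put $y=t+\mu$, let $y_1<y_2<\cdots$ be the jump times of $\Pi$ shifted by $\mu$, and let $k(z)=1-\log z$. Then $K_\mu\tP(t)=k(y/y_1)\mathbf 1\{y\ge y_1\}+\chi(y)$, where
\[
\chi(y)=\sum_{i\ge2:\,y_i\le y}k(y/y_i)-\mu\log(y/\mu),\qquad y>0,
\]
and the last term is omitted if $\mu=0$. By Step 4, $\chi(y)=O(y^{\beta'})$ at infinity. Condition on $y_2,y_3,\dots$, so that $y_1$ is uniform on $(\mu,y_2)$. With
\[
\varphi(z)=\int_z^\infty\big\{k^2(y/z)+2k(y/z)\chi(y)\big\}y^{-1-a}\dd y,
\]
we have
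\[
\Xi_\mu=\varphi(y_1)+\int_{y_1}^\infty\chi^2y^{-1-a}\dd y,\qquad
\widetilde\Xi_\mu=\varphi(y_1)+\int_\mu^\infty\chi^2y^{-1-a}\dd y .
\]
Both right-hand sides are real analytic functions of $y_1$ on the whole interval $(0,y_2)$, since $\chi$ is analytic there and $k(y/z)=1-\log y+\log z$.

As $z\downarrow0$, the sum in $\chi$ contributes $O(\log(1/z))$ to $\varphi(z)$. Substituting $y=ze^s$ in the other terms gives
\[
\varphi(z)\sim z^{-a}\int_0^\infty(1-s)^2e^{-as}\dd s\quad(\mu=0),\qquad
\varphi(z)\sim\frac{2\mu(a-1)}{a^2}\,z^{-a}\log\frac1z\quad(\mu>0).
\]
Both analytic functions therefore tend to infinity and are not constant. Their level sets are countable, so $\Xi_\mu$ and $\widetilde\Xi_\mu$ have no atoms.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:uniform}.}
Assume \eqref{eq:seq}. Let $\phi_n$ be the increasing affine normalisation of $S_n$ in Theorem~\ref{thm:limit}, and let $H$ be the continuous limit distribution function. Every subsequence has a further one along which the convergences in Lemma~\ref{lem:shape} hold almost surely. Along it, almost every realisation of $(\he)$ satisfies \eqref{eq:seq} with the same $\eta$ and $\mu$. If $\eta=0$, its value of $N_n$ is also asymptotically equivalent to the true one. Theorem~\ref{thm:limit}, applied to this realisation, therefore holds with the same $\phi_n$ and $H$. By P\'olya's theorem,
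\[
\sup_t\big|\PP^*(\phi_n(S_{n,1}^*)\ge t)-(1-H(t))\big|\cp0 .
\]
Consequently
\begin{equation}\label{eq:p}
p_n=1-H(\phi_n(S_n))+\oP(1),
\end{equation}
which converges to the uniform law. Hence $\sup_\alpha|\PP_{\eta_n}(p_n\le\alpha)-\alpha|\to0$. Every sequence of shapes has a subsequence satisfying \eqref{eq:seq}, so $\varepsilon_n\to0$.

Given the data, the count in step (4) is binomial with parameters $B$ and $p_n$. Thus $\PP_\eta(p_{n,B}\le\alpha)=\E_\eta f(p_n)$, where $f(p)=\PP(\mathrm{Bin}(B,p)<\lfloor\alpha(B+1)\rfloor)$. The function $f$ is non-increasing with values in $[0,1]$, and $\int_0^1f=\lfloor\alpha(B+1)\rfloor/(B+1)$. Integration by parts gives the second assertion.\hfill$\square$

\medskip
For Theorem~\ref{thm:sharp} we separate the two sources of randomness in $T_n$.

\begin{lemma}\label{lem:log}
Let $n\eta_n\to0$ and $\nu=\min\{a,2\}$. There are constants $c_n$, depending only on $n$ and $a$, such that with probability tending to one
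\[
\log T_n=c_n+\nu\log\he+\omega_n(\he)\,\xi_n,\qquad\text{where }(\xi_n,Z_n)\cd(\xi,Z).
\]
The variable $\xi$ is independent of $Z$ and has a continuous distribution function that depends only on $a$.
\end{lemma}

\begin{proof}
Since $n\he\cp0$, equation \eqref{eq:TS} and Theorem~\ref{thm:limit} give the expansion and $\xi_n\cd\xi$, with
\[
\begin{array}{c|ccccc}
&a<1&a=1&1<a<2&a=2&a>2\\ \hline
c_n&0&\log\log n&(a-1)\log n&\log n&\log(2n/a^3)\\
\xi&\log Q_0&\mathcal N(0,4)&\log\Xi_0&\log(\frac14+\Xi_0)&a^3\Xi_0/2
\end{array}
\]
For $a<1$, joint convergence and independence follow from \eqref{eq:joint}.

Let $a\ge1$, use the construction of Step 2, and put $u_n=1/\log n$. By \eqref{eq:mink}, the range $t\ge nu_n$ contributes at most $9\int_{u_n}^1u^{-a}\dd u$ in mean to $n^{a-1}I_n$. This is $o(\sqrt{\log n})$ for $a=1$ and $o(n^{a-1})$ for $a>1$. By \eqref{eq:pois} and Step 5, $\xi_n$ is therefore, up to $\oP(1)$, a function of the paths of $\Pi_1,\dots,\Pi_n$ on $[0,u_n]$.

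Let $E_j'$ be the first jump time of $\Pi_j$ after $u_n$. The vector $\zeta_n'=n^{-1/2}\sum_j\int_{(u_n,E_j']}q\dd\tP_j$ is independent of these paths. Since $E_j'=E_j$ on $\{E_j>u_n\}$, the martingale isometry gives
\[
\E|\zeta_n-\zeta_n'|^2\le\int_0^{u_n}\bar q^{\,2}\dd u+u_n\int_{u_n}^\infty\bar q^{\,2}e^{u_n-u}\dd u\to0 .
\]
So $Z_n$ is, up to $\oP(1)$, the second coordinate of $J_0^{-1}\zeta_n'$, and the claim follows.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:sharp}.}
By passing to subsequences, we may assume \eqref{eq:seq} and that $\sqrt n\rho_n$, $\delta_n$ and $L_n/\sqrt n$ converge in $[0,\infty]$. Call the first two limits $\tau$ and $\delta$. Note that $\tau=\infty$ means $\eta_n=o(\sqrt n)$, and that $\mu>0$ implies $\delta=0$.

\emph{Case 1: $\tau<\infty$.} Here $\sqrt n\hb\cd\tau+Z$. Thus $\PP(p_n^T=1)\ge\PP(\hb\le0)\to\PP(Z\le-\tau)>0$, and $p_n^T$ is not asymptotically uniform.

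\emph{Case 2: $\tau=\infty$ and $\mu>0$.} By Lemma~\ref{lem:shape}, $\he/\eta_n=1+\oP(1)$, with an error of $\OP(n^{-1/2}\log n)$ if $\eta=0$. The same then holds for $\kappa(\he)/\kappa(\eta_n)$. In all four regimes, including (ii), we get
\[
\phi_n\big(T_n/\kappa(\eta_n)\big)=\phi_n(\tT)+\oP(1).
\]
Pass to a subsequence along which $\he/\eta_n\to1$ almost surely, and also $(\he/\eta_n-1)\log n\to0$ if $\eta=0$. Almost every realisation of $(\he)$ then belongs to Case 2. Hence the conditional law of $\phi_n(T_n^*/\kappa(\eta_n))$ converges to the continuous limit law of $\phi_n(\tT)$. As in \eqref{eq:p}, $p_n^T$ is asymptotically uniform. If $\mu=\infty$, then $\phi_n(\tT)=\phi_n(S_n)+\oP(1)$, so $p_n^T$ itself satisfies \eqref{eq:p}. This proves (c).

\emph{Case 3: $\mu=0$.} We have $n\he\cp0$, and $\log(1+1/\he)/L_n\cp1$ by \eqref{eq:eta}. Along almost surely convergent subsequences, Lemma~\ref{lem:log} and \eqref{eq:eta} apply to the bootstrap sample. Put $Z_n^*=-\sqrt nL_n^{-1}\log(\he^*/\he)$. The conditional law of $(\xi_n^*,Z_n^*)$ then converges in probability to the law of $(\xi,Z)$. Up to an event of vanishing probability, $T_n^*\ge T_n$ is equivalent to
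\begin{equation}\label{eq:compare}
\omega_n(\he^*)\,\xi_n^*-\nu\frac{L_n}{\sqrt n}Z_n^*\ \ge\ \omega_n(\he)\,\xi_n .
\end{equation}
In what follows, stochastic orders refer to the joint law of the data and the bootstrap sample.

Suppose that $\delta<\infty$. Both $\omega_n(\he)$ and $\omega_n(\he^*)$ equal $\omega_n(\eta_n)(1+\oP(1))$. This is trivial for $a\le2$, and for $a>2$ it follows from $L_n/\sqrt n=\delta_n\mu_n^{a-2}\to0$. Dividing \eqref{eq:compare} by $\omega_n(\eta_n)$ gives
\[
p_n^T\cd1-H_\delta(\xi),
\]
where $H_\delta$ is the distribution function of $\xi-\nu\delta Z$. For $\delta=0$ this limit is uniform. For $\delta>0$ the function $H_\delta$ is continuous and strictly increasing, so a uniform limit would force $\xi$ and $\xi-\nu\delta Z$ to have the same law. By independence, their characteristic functions differ near the origin, so this is impossible.

Suppose that $\delta=\infty$. Both $\omega_n(\he)$ and $\omega_n(\he^*)$ are then $\oP(L_n/\sqrt n)$. If $L_n/\sqrt n\to\infty$, this holds because $\omega_n\le1$ for $n\ge3$. Otherwise $\he/\eta_n$ and $\he^*/\eta_n$ are $\OP(1)$, so both terms are $\OP(\omega_n(\eta_n))$. Dividing \eqref{eq:compare} by $L_n/\sqrt n$ gives $p_n^T\cp\PP(Z\le0)=1/2$.

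The three cases together prove (a) and (b).\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:cons}.}
Let $G$ be the distribution function of $X=X_1$, let $R=1-G$, and let $x_0\ge0$ be the left endpoint of the support. Fix an outcome for which $F_n\to G$ uniformly, $X_{(1)}\to x_0$, and the sample means of $X$ and of $e^{cX}$, $c\in\mathbb Q$, converge to their possibly infinite expectations. Almost every outcome has these properties.

We show that every subsequence has a further one along which $\hb/\hl$ has a finite limit and $\liminf S_n/n>0$. Along it, $\he$ converges in $(0,\infty]$, so the bootstrap laws are tight by Theorem~\ref{thm:limit}(i), and $p_n\to0$. This will prove the theorem.

By the likelihood equations, $f_n(x)=\hl e^{\hb x}R_n(x)$ is a probability density with mean $\overline X_n$. Reweighting an exponential density by a non-increasing function cannot increase its mean. Hence
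\begin{equation}\label{eq:neg}
\overline X_n\le1/|\hb|\qquad\text{if }\hb<0 .
\end{equation}

\emph{Finite mean.} Let $m=\E X<\infty$. The densities $f_n$ have bounded means and are therefore tight. By \eqref{eq:neg}, $\hb$ is bounded below. As $X$ is non-degenerate, there are $m<x_1<x_2$ with $R(x_2)>0$. If $\hb\to\infty$ along a subsequence, the ratio of the masses of $f_n$ on $[0,x_1]$ and on $[x_1,x_2]$ would tend to zero, contradicting $\overline X_n\to m$. So we may assume $\hb\to b_0\in\R$.

Fatou's lemma bounds $1/\hl=\int e^{\hb x}R_n$ away from zero, and tightness bounds $\hl$ away from zero. So we may also assume $\hl\to\lambda_0\in(0,\infty)$. Then $f_n\to f_0=\lambda_0e^{b_0x}R$ locally uniformly, and $f_0$ is a density by tightness. Put
\[
M(x)=G(x)-\int_0^xf_0,\qquad\mathcal M(x)=\int_0^xM .
\]
Clearly $\liminf n^{-1}\sum_je^{\hb X_j}>0$. By Lemma~\ref{lem:rep} and Fatou's lemma, there is $c>0$ with
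\[
\liminf_n\frac{S_n}n\ge c\int_{x_0}^\infty(M-b_0\mathcal M)^2e^{-ab_0x}\dd x .
\]
Suppose that this integral vanishes. Then $\mathcal M(x)=Ce^{b_0x}$ and, by right continuity, $M(x)=b_0Ce^{b_0x}$ on $[x_0,\infty)$. Since $M<0$ on $(0,x_0)$, we have $C\le0$, with equality if and only if $x_0=0$. Each sign of $b_0$ leads to a contradiction.
\begin{itemize}
\item If $b_0>0$, boundedness of $M$ forces $C=0$. Then $M\equiv0$, so $G$ has hazard rate $\lambda_0e^{b_0x}$ and is Gompertz.
\item If $b_0<0$, then $M'\le0$ on $(x_0,\infty)$. There $R$ is absolutely continuous with $-R'\le\lambda_0e^{b_0x}R$. Non-degeneracy gives $R(x_0)>0$, so $R(\infty)\ge R(x_0)e^{-\lambda_0/|b_0|}>0$, which is impossible.
\item If $b_0=0$, then $R(x)=R(x_0)e^{-\lambda_0(x-x_0)}$ for $x\ge x_0$. For rational $c'\in(0,\lambda_0)$, Markov's inequality gives $\sup_nR_n(x)=O(e^{-c'x})$. By dominated convergence, $f_0$ has mean $m$. Therefore $C=\int_0^\infty M=\int_0^\infty xf_0\dd x-m=0$. Thus $x_0=0$ and $G$ is exponential.
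\end{itemize}

\emph{Infinite mean.} For every $c>0$, the Cauchy--Schwarz inequality gives
\[
\overline X_n\le c+\Big(R_n(c)\,\frac1n\sum_jX_j^2\Big)^{1/2}.
\]
Take $c$ with $R(c)<1/2$. Since $\overline X_n\to\infty$, we have $n^{-1}\sum_jX_j^2>2\overline X_n^2$ eventually. Then $\hb<0$ by Appendix~\ref{app:mle}, and $\hb\to0$ by \eqref{eq:neg}. Fatou's lemma and $\int R=\infty$ give $\hl\to0$. Also
\[
\theta_n:=\hb/\hl=\frac1n\sum_je^{\hb X_j}-1\to0,
\]
because the mean lies between $e^{\hb x}F_n(x)$ and $1$ for every $x$. For each $y>0$, bounded convergence yields
\[
M_n(y/\hl)=F_n(y/\hl)-\int_0^ye^{\theta_nz}R_n(z/\hl)\dd z\to1 .
\]
Since $|M_n|\le1$, Lemma~\ref{lem:rep} shows $|U_n(y/\hl)-M_n(y/\hl)|\le|\theta_n|y\to0$. By Fatou's lemma,
\[
\frac{S_n}n=(1+\theta_n)^{1+a}\int_{\hl X_{(1)}}^\infty U_n^2(y/\hl)\,e^{-a\theta_ny}\dd y\to\infty .
\]
This completes the proof.\hfill$\square$

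\medskip
\noindent\emph{Proof of Corollary~\ref{cor:cons}.}
A degenerate law is always rejected. For the other laws, set $p_n=p_{n,B}=0$ when all observations are equal. Markov's inequality and Theorem~\ref{thm:cons} give
\[
\PP(p_{n,B}>\alpha)\le\frac{B\,\E p_n}{\lfloor\alpha(B+1)\rfloor}\le\frac2\alpha\,\E p_n\to0 .
\]
As $\eta\to\infty$, the density of $GO(\eta,\lambda/\eta)$ converges pointwise to $\lambda e^{-\lambda x}$. By Scheff\'e's lemma, the $n$-fold product laws converge in total variation for each fixed $n$. The rejection probabilities of any test converge accordingly, which proves the second assertion.\hfill$\square$

\section{Existence and sign of the maximum likelihood estimator}\label{app:mle}

The following elementary facts are included for completeness. For fixed $b$, expression \eqref{eq:lik} is maximal at $\lambda=1/\int_0^\infty e^{bx}R_n(x)\dd x$. The profile log-likelihood has derivative $\overline X_n-\psi_n(b)$, where
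\[
\psi_n(b)=\frac{\int_0^\infty xe^{bx}R_n(x)\dd x}{\int_0^\infty e^{bx}R_n(x)\dd x}.
\]
This is the mean of a density supported on $[0,X_{(n)}]$, and $\psi_n'(b)$ is its variance. Hence $\psi_n$ increases strictly from $0$ to $X_{(n)}$ as $b$ runs through $\R$. Unless all observations coincide, $0<\overline X_n<X_{(n)}$, so there is a unique maximiser $\hb$, which can be found by bisection. Since $\psi_n(0)=n^{-1}\sum_jX_j^2/(2\overline X_n)$, the sign of $\hb$ is the sign of $2\overline X_n^2-n^{-1}\sum_jX_j^2$.

\end{document}
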